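# The Optimal Trade-off between Set-up and Rejection for Discrete Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A rejection generator for a log-concave distribution on the integers is given a mode and its probability $P$. It may evaluate $n$ further (normalized) probabilities to build its envelope. We show that the smallest possible worst-case expected number of iterations exceeds 1 by an amount of exact order $(P+1/n)^2\exp(-n\operatorname{artanh}P)$, uniformly for $n\ge1$ and $P$ bounded away from 1. For $n\to\infty$ and $P\le n^{-3}$ the excess is asymptotic to $\pi^2/n^2$ for deterministic set-ups and to $2\pi^2/(3n^2)$ for randomized ones. Two evaluations already guarantee at most $2.2+P$ expected iterations, whereas Hörmann's bound $3.164+P$ uses four.

**AMS Subject Classification:** 65C10, 68Q25.

**Key Words:** Random variate generation, log-concave distributions, rejection method, minimax bounds.

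## 1. Introduction

A nonnegative sequence $(p_k)$ on the integers is log-concave if its support is an interval and $p_k^2\ge p_{k-1}p_{k+1}$ for all $k$. The binomial, Poisson and hypergeometric distributions are examples. Suppose that a mode $m$ and its probability $P=p_m$ are known. Rejection from an envelope $g\ge p$ takes $\sum_k g(k)$ iterations on average.

Devroye [3] obtains $4+P$ iterations without evaluating any other probability. Leydold [8] obtains 4, or 2 if the distribution function at the mode is also known. Hörmann [7, Theorem 2] evaluates four more probabilities and proves the bound $2e/(e-1)+P<3.164+P$. He also mentions a variant with many points of contact, but gives no bound for it. Our aim is to find out how much can be guaranteed with any given number of evaluations.

A *deterministic set-up with budget $n$* receives $m$ and $P$, evaluates $p_k$ at no more than $n$ adaptively chosen points, and returns $g$. We require $g\ge p$ for every log-concave probability distribution $p$ with this mode and modal probability. The shape of $g$ is unrestricted. A *randomized* set-up is a random choice of a deterministic one. Define

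$$X_d(n,P)=\inf_{\text{deterministic}}\ \sup_p\ \sum_k g(k)-1,\qquad X_r(n,P)=\inf_{\text{randomized}}\ \sup_p\ \mathbf E\sum_k g(k)-1 .$$

Hörmann's theorem corresponds to $1+X_d(4,P)\le3.164+P$. Theorem 1 below gives $1+X_d(2,P)\le2.2+P$. Theorems 2 and 3 give the sharp constants $\pi^2$ and $2\pi^2/3$ for large $n$ and $P\le n^{-3}$. Theorem 4 determines the order of $X_d$ and $X_r$ in both variables when $P$ is bounded away from 1.

## 2. The Method

As in [7], our envelopes consist of geometric parts. Most parts come from extending a secant of $\log p$, as Gilks [5] does for densities. We start with a variant of the inequality in [3].

**Lemma 1:** Let $u_0\ge u_1\ge\dots$ be log-concave with $u_0>0$ and sum at most $r$. Then $u_j\le u_0\min(1,e^{1-(j+1)u_0/r})$, and these bounds add up to at most $2r$.

**Proof:** The cases $j=0$ and $u_j=0$ are clear. Otherwise write $u_j=u_0e^{-L}$. Log-concavity and the trapezoidal inequality for convex functions give

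$$\frac r{u_0}\ge\sum_{i=0}^je^{-Li/j}\ge j\int_0^1e^{-Lx}dx+\frac{1+e^{-L}}2\ge(j+1)\int_0^1e^{-Lx}dx\ge\frac{j+1}{1+L}.$$

This is the stated bound. The sum of the bounds is at most $r\int_0^\infty\min(1,e^{1-x})\,dx=2r$. □

The next envelope uses the fact that mass found on one side of the mode is no longer available for either tail.

**Theorem 1:** For every discrete log-concave distribution, the two values $p_{m\pm t}$ with $t=\lceil1/(2P)\rceil$ yield an envelope with $\sum g(k)\le2.2+P$.

**Proof:** Put $g(k)=P$ for $|k-m|<t$. This part has mass $C=(2t-1)P$, and $|C-1|\le P$. Define

$$\theta_\pm=(p_{m\pm t}/P)^{1/t},\qquad s_\pm=P\Big(\tfrac12+\sum_{j=1}^{t-1}\theta_\pm^j\Big),\qquad r=1-s_+-s_- .$$

We have $p_{m\pm j}\ge P\theta_\pm^j$ for $1\le j\le t$, so each remaining tail has mass at most $r$. For $j\ge t$ the reverse inequality gives a geometric envelope of mass $T_\pm=P\theta_\pm^t/(1-\theta_\pm)$, possibly infinite. Use it if $T_\pm\le2r$, and use Lemma 1 otherwise. The tails of $g$ then have masses at most $\tau_\pm=\min(T_\pm,2r)$.

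If $t=1$, then $P\ge1/2$ and $\sum g\le P+4(1-P)\le2+P$. So let $t\ge2$. We claim that on each side

$$2s\ge\psi(\tau),\qquad\text{where }\psi(\tau)=\frac{4C\tau}{4\tau+C}.$$

This is clear for $\theta=0$ and $\theta=1$. Otherwise put $L=(t-\frac12)\log(1/\theta)$. Jensen's inequality gives $s\ge(C/2)e^{-L/2}$, and $2\sinh(x/2)\ge x$ gives $T\le(C/2)e^{-L}/L$. Hence $C/(2s)\le e^{L/2}\le1+Le^L/2\le1+C/(4\tau)$, as claimed.

Say $\tau_+\ge\tau_-$, and let $S=\tau_++\tau_-$. From $\tau_+\le2r$ we get $\tau_++\psi(\tau_+)+\psi(S-\tau_+)\le2$. The left side is concave in $\tau_+\in[S/2,S]$, so

$$\min\{S+\psi(S),\ S/2+2\psi(S/2)\}\le2 .$$

Both expressions increase with $S$ and $C$. Let $\delta=\max(0,1-C)$. Since $C\ge\max(3P,1-P)$, we have $\delta\le1/4$. Substitute $6/5+2\delta$ for $S$ and $1-\delta$ for $C$. The first expression is then at least $6/5+24/29+\delta>2$. The second exceeds 2 exactly when $\frac1{25}+\frac{12}5\delta-5\delta^2>0$, which is true. Thus $S<6/5+2\delta$ and $\sum g\le C+S\le2.2+|C-1|$. □

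We now turn to large budgets. For later use we only assume that $p$ is log-concave with largest term $p_m=P>0$ and $\sum p_k\le1$. Put

$$V(k)=-\log p_k,\quad\eta=n^{-3},\quad\lambda=3\log n,\quad\delta=n^{-1/2},\quad\Delta=\lfloor\eta/P\rfloor .$$

Up to and including Theorem 2, all $O(\cdot)$ and $o(\cdot)$ terms are uniform in $p$. The construction has three stages.

**(S1) Range.** By Lemma 1, $p_k<\eta P$ for $|k-m|\ge(1+\lambda)/P$. With $O(\log n)$ evaluations, bisection finds integers $m\le b<b'\le m+\lceil(1+\lambda)/P\rceil$ such that $p_b\ge\eta P>p_{b'}$ and $b'-b-1\le\Delta$. For $k\ge b'$ put $g(k)=P\eta^{(k-m)/(b'-m)}$, which dominates $p_k$ by log-concavity. Find $a'<a\le m$ and treat the left tail in the same way.

If $b-a\le2\Delta$, put $g=P$ on $(a',b')$ and stop. Otherwise put $g=P$ on $(a',a+\Delta)$ and on $(b-\Delta,b')$. In either case the points treated so far contribute $O(\eta)$ to $\sum(g-p)$.

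**(S2) Blocks.** Let $d(x)=\min(x-a,b-x)$. Starting from $j_0=a+\Delta$, set

$$j_{r+1}=\min\{j_r+\max(1,\lfloor\delta d(j_r)\rfloor),\ b-\Delta-1\}$$

until $b-\Delta-1$ is reached. Evaluate $p$ at all pairs $j_r,j_r+1$. Each step but the last has length at least $\delta(d(j_r)+1)/3$, and $\eta/P<d(j_r)+1=O(\lambda/P)$. So there are $O(\sqrt n\log n)$ steps.

Block $r$ consists of the $\ell_r=j_{r+1}-j_r$ integers in $(j_r,j_{r+1}]$. Let $c_i=V(i+1)-2V(i)+V(i-1)\ge0$. The sum $s_r$ of the $c_i$ over block $r$ is the difference of two known slopes. If $\ell_r=1$ or $s_r=0$, then $p$ is known on the block and we put $g=p$. The other blocks are called *active*.

**(S3) Refinement.** Let $N$ be the unused budget minus twice the number of blocks, so that $N=n-O(\sqrt n\log n)$. For the active blocks define

$$A_r=(p_{j_r}\ell_r^2s_r)^{1/3},\qquad A=\sum A_r,\qquad h_r=\frac{\ell_rA}{NA_r}.$$

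Then

$$\sum\ell_r/h_r=N,\qquad\sum p_{j_r}s_rh_r^2=A^3/N^2.\tag{1}$$

Such cube-root allocations are familiar from polygonal approximation [9] and from the choice of design points for a smooth density [2]. If $h_r\le1$, evaluate the whole block. Otherwise use one of two rules.

- *Rule D.* Evaluate the points $j_r+1+i\lceil h_r\rceil$, $i\ge1$, that lie in the block.
- *Rule R.* Draw $U$ uniformly from $(0,1)$. Evaluate the pairs $j,j+1$ for all $j=\lfloor j_r+2h_r(i+U)\rfloor$, $i\in\mathbb Z$, with $j_r<j<j_{r+1}$.

A block costs at most $\ell_r/h_r+2$ evaluations, so the budget is respected.

Call the points evaluated in (S2) and (S3) *nodes*. At a node put $L(k)=V(k)$. At any other point $k$ of an active block, take the secant of $V$ through the two nearest nodes on the left and the secant through the two nearest nodes on the right. Let $L(k)$ be the larger of their values. Convexity gives $L\le V$, and we set $g=e^{-L}$.

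**Lemma 2:** For an active block, the sum of $V-L$ is at most $s_r(h_r+1)^2/4$ under Rule D. Its expectation is at most $s_rh_r^2/6$ under Rule R. It is zero if $h_r\le1$.

**Proof:** The last statement is clear, so let $h_r>1$.

Under Rule D, consider the polygon that interpolates $V$ at the nodes. Its slope jumps at the nodes of the block add up to $s_r$. Take consecutive nodes of the block, at distance $D\le h_r+1$ and with jumps $\sigma,\sigma'$. At distance $u$ from the left one we have $V-L\le\min(\sigma u,\sigma'(D-u))$. This bound is concave and vanishes at both ends. Its sum over the integers is therefore at most its integral, which is at most $(\sigma+\sigma')D^2/8$. Each jump is used at most twice, which proves the first statement.

Under Rule R, write $H=2h_r$. Continue $V$ linearly outside $[j_r,j_{r+1}+1]$, so that $c_i=0$ outside the block. Consider the whole set $\{\lfloor j_r+H(i+U)\rfloor:i\in\mathbb Z\}$. Its elements outside $(j_r,j_{r+1})$ only reproduce the two secants known from (S2).

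Take consecutive elements $j<j'$, and let $D=j'-j$ and $\mu=\lfloor(j+j')/2\rfloor$. Use the secant through $j,j+1$ for $j<k\le\mu$, and the secant through $j',j'+1$ for $\mu<k\le j'$. Their errors at $k$ are $\sum_{j<i<k}c_i(k-i)$ and $\sum_{k<i\le j'}c_i(i-k)$ respectively. In the block these errors are upper bounds for $V-L$. Summing over $k$ gives $\sum_{j<i\le j'}c_ie_i$, where

$$e_i=\tfrac12(i-\mu)(i-\mu-1),\qquad\sum_{j<i\le j'}e_i=\frac{\lfloor D/2\rfloor^3+\lceil D/2\rceil^3-D}6\le\frac{D^3-D}{24}.$$

Write $H=D_0+\theta$ with $D_0=\lfloor H\rfloor$. Each integer belongs to the set with probability $1/H$. Given that it does, the next gap $D$ is $D_0+1$ with probability $\theta$ and $D_0$ otherwise. For this law, $\mathbf ED=H$ and

$$\mathbf ED^3-H^3=\theta(1-\theta)(3D_0+1+\theta)\le\tfrac34D_0+\theta\le H .$$

Fix $i$ and sum over the possible positions of the gap containing it. This gives $\mathbf Ee_i\le\mathbf E(D^3-D)/(24H)\le H^2/24=h_r^2/6$. □

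The next lemma is a discrete form of Blaschke's affine isoperimetric inequality for the curve $(W,w)$ defined in its proof. The use of the arcsine weight follows the idea of Sas [12].

**Lemma 3:** Let $\varepsilon=4\delta\lambda$ and let $n$ be large. On every active block, $g(k)-p_k\le e^{2\varepsilon}p_{j_r}(V(k)-L(k))$. Moreover $A^3\le4\pi^2e^{2\varepsilon}$.

**Proof:** Interpolate $V$ linearly between the integers of $[a,b]$, and put

$$w=e^{-V/2},\qquad W(x)=\int_a^xw,\qquad T=W(b),\qquad B=W(T-W).$$

The convex function $V$ varies by at most $\lambda$ on $[a,b]$, so $|V'(x)|\le\lambda/d(x)$. Concavity of $\log w$ gives

$$W(x)\ge(x-a)w(x)\int_0^1e^{-\lambda y/2}dy\ge(x-a)w(x)/\lambda,$$

and likewise $T-W(x)\ge(b-x)w(x)/\lambda$. Hence $|(\log B)'(x)|\le\lambda/d(x)$ as well.

An active block has $2\le\ell_r\le\delta d(j_r)$. So $J_r=[j_r,j_{r+1}+1]$ has length at most $2\delta d(j_r)$, and $d\ge d(j_r)/2$ on $J_r$. It follows that $V$ and $\log B$ vary by at most $\varepsilon$ on $J_r$, and that $V-L\le\ell_rs_r\le\varepsilon$ on the block. Since $g-p=p(e^{V-L}-1)$, the first claim follows.

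Two integrations by parts, using $B(a)=B(b)=0$ and $2w'=-V'w$, give

$$\sum_{a<i<b}c_iB(i)=-\int_a^bV'B'=2\int_a^bw'(T-2W)=4\int_a^bw^2-2T(w(a)+w(b))\le4 .$$

Here $\int w^2\le\sum p_k\le1$ by the trapezoidal inequality. Also $\int_a^bw/\sqrt B=\int_0^T dy/\sqrt{y(T-y)}=\pi$. With $B_r=\min_{J_r}B$, Hölder's inequality yields

$$A^3\le\Big(\sum s_rB_r\Big)\Big(\sum\frac{\ell_rw(j_r)}{\sqrt{B_r}}\Big)^2\le4(e^\varepsilon\pi)^2 .\qquad□$$

**Theorem 2:** Let $p$ be log-concave with largest term $p_m=P>0$ and $\sum p_k\le1$. For large $n$, stages (S1)–(S3) use at most $n$ evaluations and give $g\ge p$. Uniformly in $p$ as $n\to\infty$:

(a) Under Rule R, $\mathbf E\sum(g-p)\le(\frac23\pi^2+o(1))/n^2$.

(b) Under Rule D, $\sum(g-p)\le(4\pi^2+o(1))/n^2$.

(c) Under Rule D and if $P\le n^{-3}$, $\sum(g-p)\le(\pi^2+o(1))/n^2$.

**Proof:** Stage (S1) contributes $O(n^{-3})$, while $\varepsilon\to0$ and $N/n\to1$. Thus (a) follows from (1) and Lemmas 2 and 3. So does (b), because $h_r+1<2h_r$ on every block that contributes.

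For (c), all slopes of $V$ on $[a,b]$ lie in $[-\lambda,\lambda]$. Hence $\sum p_{j_r}s_r\le2\lambda P=o(n^{-2})$. Minkowski's inequality gives

$$\Big(\sum p_{j_r}s_r(h_r+1)^2\Big)^{1/2}\le A^{3/2}/N+o(1/n),$$

and the two lemmas complete the proof. □

We next show that no set-up can improve the constants in (a) and (c). The following lemma covers every way of spacing the evaluations.

**Lemma 4:** Let $a_1,\dots,a_K>0$ be indexed cyclically, and let

$$Q_i(u)=\min\{u(u+a_{i-1}),\ (a_i-u)(a_i-u+a_{i+1})\},\qquad I_i=\int_0^{a_i}Q_i(u)\,du .$$

Then $\sum I_i\ge(\sum a_i)^3/(3K^2)$.

**Proof:** Write $a=a_i$, $x=a_{i-1}+a_i$, $y=a_i+a_{i+1}$ and $H=xy/(x+y)$. Since $Q_i(u)=\min(ux,(a-u)y)-u(a-u)$, we have

$$24I_i=12a^2H-4a^3=3a^2(x+y)-4a^3-3a^2\frac{(x-y)^2}{x+y}.$$

Expanding and shifting indices shows that $\sum[3a^2(x+y)-4a^3]=\sum a(x^2+y^2)$. Since $a\le\min(x,y)$,

$$x^2+y^2-8H^2=\frac{(x-y)^2(x^2+4xy+y^2)}{(x+y)^2}\ge3a\frac{(x-y)^2}{x+y}.$$

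Therefore $3\sum I_i\ge\sum aH^2$. Finally $\sum a/H=\sum(a/x+a/y)=K$, and Hölder's inequality gives $(\sum a)^3\le K^2\sum aH^2$. □

**Theorem 3:** As $n\to\infty$, uniformly for $0<P\le n^{-3}$,

$$n^2X_d(n,P)\to\pi^2,\qquad n^2X_r(n,P)\to\tfrac23\pi^2 .$$

Moreover $n^2\sup_{0<P\le1}X_r(n,P)\to\frac23\pi^2$.

**Proof:** By Theorem 2, only the lower bounds for $P\le n^{-3}$ remain. A set-up may exploit $\sum p_k=1$, so the distributions that it fails to distinguish must all have mass exactly 1.

Let $f(x)=\cos^2(\pi x/2)$ on $(-1,1)$ and $f=0$ elsewhere. Then $\int f=1$, and $F=-\log f$ satisfies $fF''=\pi^2/2$ on $(-1,1)$. Fix $0<\rho<1$; the constants below may depend on $\rho$. Let $\beta$ be either $0$ or $\pi^2\rho^4/(3n^2)$. Choose a real $M>0$ such that $v_k=Pf(k/M)$ has sum $1+\beta$.

For a convex $G$ with minimum $G(0)=0$, call $\sum_kPe^{-G(k/M)}$ the *mass* of $G$. By unimodality it differs from $PM\int e^{-G}$ by at most $P$. In particular $PM=1+O(n^{-2})$.

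Run a deterministic set-up with $m=0$, answering up to $n$ requests from $v$. We shall see that these answers also come from true distributions, so the set-up must return an envelope $g$.

Call the interval between $\pm\lfloor\rho M\rfloor/M$ the *window*. Mark its ends, the point 0, and all requested points $k/M$ in it. Mark $O(n^{3/4})$ further points of $\mathbb Z/M$, so that the resulting cells have lengths $a_j\le\omega=n^{-3/4}$. There are $K\le n+O(n^{3/4})$ cells, and $\sum a_j=2\rho+o(1)$. All estimates below are uniform in the marked points. Note that $\omega^3+P=o(n^{-2})$.

Let $L_j$ be the line interpolating $F$ at the ends of cell $j$. Call a cell *good* if it touches neither 0 nor an end of the window. For a good cell $i$ define two functions.

- $G_1$ equals $\max(L_{i-1},L_{i+1})$ on cell $i$, $L_j$ on every other cell $j$, and $F$ outside the window.
- $G_0$ equals $G_1$ on cells $i-1,i,i+1$. On each cell on the other side of 0, it is the larger of the tangents to $F$ at the two ends of that cell. Elsewhere it equals $F$.

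Both functions are convex, have minimum 0 at 0, and agree with $F$ at the marked points.

At distance $u$ from the left end of cell $j$ we have $f\cdot(L_j-F)=(\pi^2/4+o(1))u(a_j-u)$. So the mass of $G_1$ is

$$1+\beta-\Big(\frac{\pi^2}{24}+o(1)\Big)\sum a_j^3+O(\omega^3+P)\le1+\beta-\frac{\pi^2\rho^3+o(1)}{3n^2}<1$$

for large $n$. The tangents in $G_0$ add at least a constant times $\sum a_j^3$ to the integral, where the sum runs over half the window. This gain is at least a constant times $n^{-2}$. The other changes are $O(\omega^3+P)$, so the mass of $G_0$ exceeds 1.

Some convex combination of $G_0$ and $G_1$ therefore has mass 1. It defines a log-concave distribution $p^{(i)}$ with mode 0 and modal probability $P$, which agrees with all the answers given. Hence $g\ge p^{(i)}$ for every good $i$.

It follows that $g\ge v$ outside the window. The four cells that are not good contribute at least $-O(\omega^3)$ to $\sum(g-v)$. If $k/M$ lies in a good cell $i$, at distance $u$ from its left end, the error formula for linear interpolation gives

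$$g(k)-v_k\ge P\,\big[f\cdot(F-\max(L_{i-1},L_{i+1}))\big](k/M)=P\,(\pi^2/4+o(1))\,Q_i(u).$$

The $Q_i$ join to form a function with bounded Lipschitz constant, so replacing the sum by an integral costs $O(P)$. Including the four missing $I_i$ costs $O(\omega^3)$. Lemma 4 now gives

$$\sum g(k)\ge1+\beta+\frac{2\pi^2\rho^3+o(1)}{3n^2}.$$

For $\beta=0$, the sequence $v$ is a single distribution on which every deterministic set-up obeys this bound. The bound therefore holds for randomized set-ups too. For $\beta=\pi^2\rho^4/(3n^2)$, the given deterministic set-up obeys it on $p^{(i)}$. Letting $\rho\to1$ proves both claims. □

When $n$ is large compared with $1/P$, the bulk of the distribution can be tabulated and the excess becomes exponentially small. The last theorem covers both regimes and the transition between them.

**Theorem 4:** For every $P_0<1$ there are constants $c,C>0$ such that, for all $n\ge1$ and $0<P\le P_0$,

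$$c\Big(P+\frac1n\Big)^2\Big(\frac{1-P}{1+P}\Big)^{n/2}\le X_r(n,P)\le X_d(n,P)\le C\Big(P+\frac1n\Big)^2\Big(\frac{1-P}{1+P}\Big)^{n/2}.$$

**Proof:** Put $\kappa=\operatorname{artanh}P$, so that the last factor is $e^{-\kappa n}$. The ratio $\kappa/P$ is bounded in terms of $P_0$.

*Upper bound.* Choose $n_0$ such that Theorem 2(b) gives an excess of at most $40/n^2$ for $n\ge n_0$. Let $n_1=\lceil n_0/P\rceil$. If $n\le2n_1+2$, then $\kappa n$ is bounded. The claim then follows from Theorem 2(b), or from Lemma 1 when $n<n_0$.

Otherwise let $j=n-2n_1-1$. Grow an interval from $m$ by always adding the neighbour with the larger probability. With $j+1$ evaluations we obtain the $j$ largest probabilities and the first term of each remaining tail. Put $g=p$ on the interval.

The remaining mass $R$ is known. A nonzero tail divided by $R$ satisfies the assumptions of Theorem 2. Spending $n_1$ evaluations on each such tail gives a total excess of at most $80R/n_1^2\le80RP^2$. Since $\kappa(2n_1+2)$ is bounded, it suffices to prove $R\le2e^{-\kappa(j-1)}$.

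Let $S_i=\sum_{k\ge m+i}p_k$ and $\alpha=S_0/P$. Log-concavity gives $S_i\le\alpha p_{m+i}$, hence $S_i\le S_0(1-1/\alpha)^i$. Define $\alpha'$ in the same way on the left, so that $\alpha+\alpha'=1+1/P$. The function

$$\tau(\alpha)=\frac1{\log(\alpha/(\alpha-1))}=\int_0^1\alpha^y(\alpha-1)^{1-y}dy,\qquad\tau(1)=0,$$

is concave. Thus $\tau(\alpha)+\tau(\alpha')\le2\tau(\frac{1+P}{2P})=1/\kappa$. With $z=\kappa(j-1)$, the interval from $m-\lfloor z\tau(\alpha')\rfloor$ to $m+\lfloor z\tau(\alpha)\rfloor$ has at most $j$ points. The mass outside it is at most $(1+P)e^{-z}$, and the $j$ largest probabilities leave no more than that.

*Lower bound.* Put

$$q=e^{-2\kappa},\qquad K=\lceil n/2+4/P\rceil,\qquad B=Pq^K/4,\qquad h=\max(1,\lfloor1/(nP)\rfloor).$$

Then $(P+1/n)/3\le hP\le1$ and $nh\le n+1/P$. Consider

$$p_k=\max\{0,\ (P+B)\theta^{|k|}-B\}.$$

For $\theta=q$ its sum is at most $P\sum q^{|k|}=1$, and the sum tends to infinity as $\theta\to1$. Choose $\theta\in[q,1)$ so that the sum is 1, and let $s=1-\theta$. We have $p_k\ge3B$ for $|k|\le K$. Also $p_k\ge P/4$ for $|k|\le1/(2s)$, which forces $s\ge P/8$.

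Place as many disjoint runs of $h$ consecutive integers as possible in $\{2\le|k|\le K\}$. For a run $I=\{k_0+1,\dots,k_0+h\}$ let $\phi_I(k)=\sin^2(\pi(k-k_0)/(h+1))$ on $I$, and $\phi_I=0$ elsewhere. Its sum is $(h+1)/2$. Its first and second differences are bounded by $\pi/h$ and $2\pi^2/h^2$.

For two runs $I,I'$ put

$$\xi=\gamma(\phi_I-\phi_{I'}),\qquad\gamma=B(hP)^2/4000 .$$

We claim that $p+\xi$ is a log-concave distribution with mode 0. This includes $p$ itself, by taking $I=I'$. The sum, the support and the values at $0,\pm1$ are unchanged, so only the log-concavity inequalities at $k\ne0$ need checking. For $k\ge1$, the numbers $y_k=(P+B)\theta^k-B+\xi_k$ satisfy

$$2\theta y_k-\theta^2y_{k-1}-y_{k+1}=Bs^2-\big[(\xi_{k+1}-2\xi_k+\xi_{k-1})+2s(\xi_k-\xi_{k-1})+s^2\xi_{k-1}\big].$$

The bracket is at most $2\gamma s^2(1+5/(hs))^2\le2\gamma s^2(41/(hP))^2\le Bs^2$. Where the three $y$'s are positive, the inequality of arithmetic and geometric means now gives $y_k^2\ge y_{k-1}y_{k+1}$. The left side is treated symmetrically, and the claim follows.

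Run any deterministic set-up on $p$. The runs in which it evaluates nothing have total length at least $2(K-1)-2h-nh\ge3/P\ge3h$. For each such run $I$ there is thus another such run $I'$. The set-up cannot distinguish $p$ from the corresponding $p+\xi$, so $g\ge p+\gamma\phi_I$ on $I$. Adding over these runs gives

$$\sum g(k)-1\ge\frac\gamma P=\frac{(hP)^2q^K}{16000}\ge c\,(P+1/n)^2e^{-\kappa n}.$$

Since $p$ does not depend on the set-up, the bound also holds for randomized set-ups. □

## 3. The Algorithm

The constructions combine into one generator. Its input is $m$, $P$, a budget $n\ge2$ and a routine for $p_k$. The constant $n_0$ is the one from the proof of Theorem 4.

**1:** [*Set-up*]

**1.0** If $n<n_0$, take the envelope of Theorem 1 and go to 1.3.

**1.1** Set $n_1\leftarrow\lceil n_0/P\rceil$. If $n\le2n_1+2$, carry out (S1)–(S3) with Rule D or Rule R and go to 1.3.

**1.2** Tabulate the $n-2n_1-1$ largest probabilities, working outwards from $m$. Let $R$ be the remaining mass. Apply (S1)–(S3) with Rule D and budget $n_1$ to each nonzero tail divided by $R$. Restrict each resulting envelope to its tail and multiply it by $R$.

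**1.3** Split $g$ into $O(n)$ parts of the form $g(k_0\pm i)=g(k_0)\theta^i$, $0\le i<\ell\le\infty$, with $0<\theta\le1$. Build an alias table for their masses.

**2:** [*Generation*]

**2.0** Select a part from the table and draw independent uniform numbers $U_1,U_2$.

**2.1** If $\theta=1$, set $i\leftarrow\lfloor\ell U_1\rfloor$. Otherwise set $i\leftarrow\lfloor\log(1-U_1(1-\theta^\ell))/\log\theta\rfloor$. Set $k\leftarrow k_0\pm i$.

**2.2** If $U_2\,g(k)\le p_k$, return $k$. Otherwise go to 2.0.

**Remark:** With unit-cost real arithmetic and elementary functions, the set-up takes $O(n)$ operations and an iteration takes $O(1)$. The output has exactly the law $p$ for every outcome of the random shifts in Rule R. The ends of the support need not be known.

## 4. Comparison of algorithms

The table lists guaranteed expected numbers of iterations. The evaluation of $P$ is not counted.

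| Envelope | Evaluations | Bound |
|---|---|---|
| Devroye [3] | 0 | $4+P$ |
| Hörmann [7, Theorem 2] | 4 | $3.164+P$ |
| Theorem 1 | 2 | $2.2+P$ |
| Rule D, $P\le n^{-3}$ | $n\to\infty$ | $1+(\pi^2+o(1))/n^2$ |
| Rule R, any $P$ | $n\to\infty$ | $1+(\frac23\pi^2+o(1))/n^2$ |
| Theorem 4, $P\le P_0<1$ | $n\ge1$ | $1+O((P+1/n)^2e^{-n\operatorname{artanh}P})$ |

For densities, tangents at the points where the density has fallen to $1/e$ of its maximum give the constant $e/(e-1)$, once those points have been located. This construction is due to Devroye; see [10, Lemma 3]. Adaptive rejection sampling [5, 6] and its discrete version [13] refine the envelope during generation.

The exponent 2 is known from related problems. Rote [11] proves it for sandwich approximation of a convex function on a bounded interval. Derflinger and Hörmann [2] find asymptotically optimal design points for a fixed density under regularity conditions. Theorem 2 is uniform over the discrete log-concave class and counts every evaluation spent on finding the design. The lower bounds in Theorems 3 and 4 allow envelopes of any shape and with any number of parts.

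The closest minimax study is that of Chewi et al. [1], whose model we have adapted. They consider unnormalized log-concave weights on $N$ points with the mode at the first point. A deterministic set-up then needs $\Theta(\log\log N)$ evaluations to reach the constant 2. We assume normalized probabilities, as [3] and [7] do, and determine how fast the constant can approach 1.

Our lower bounds concern rejection from an envelope fixed in the set-up. They do not cover other kinds of generators, such as the acceptance-complement method of [4]. We have not timed the algorithms, and stages (S1) and (S2) are not tuned for small $n$.

## 5. Conclusions

Hörmann's guarantee can be lowered from $3.164+P$ to $2.2+P$ with half as many evaluations away from the mode. With $n$ evaluations and $P$ bounded away from 1, the optimal excess has order $n^{-2}$ until $n$ is of order $1/P$. After that it decays exponentially at the exact rate $\operatorname{artanh}P$.

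For large $n$ and $P\le n^{-3}$, randomizing the set-up reduces the optimal excess by one third. In this regime Hörmann's geometric parts, each touching two neighbouring probabilities, are asymptotically optimal among all envelopes when they are placed by Rule R. The sharp constants for $n$ of order $1/P$ remain open.
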